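# Single-Outage Security with a Rating Margin: Risk Bounds and Pricing under Simultaneous Line Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Security-constrained economic dispatch (SCED) usually models one line outage at a time, although many lines of a large network can be out together. We bound the risk that this omits. In the DC model, let $m$ lines fail independently with probabilities at most $q$. We measure loss by the least total nodal power imbalance that keeps flows within $1+\varepsilon$ times their ratings. If the lines have comparable parameters and each has a bypass of comparable reactance, then every N−1 secure dispatch has expected loss $O(q^2m)$, in units of the largest rating. Its conditional value at risk (CVaR) at level $\alpha$ is $O(q^2m+\log\frac1{1-\alpha})$. The constants are large and depend on $\varepsilon$ and the comparability ratios, but not on network size. The exponent two cannot be improved, even for dispatches that withstand any $6/q$ simultaneous outages. We extend the bound to corrective dispatch, where shared reserves and overlapping redispatch must be accounted for. Under a constraint qualification, we then obtain prices whose merchandising surplus covers the CVaR of the value of the loss, up to a remainder of the same order.

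## I. Introduction

A system operator (SO) protects its dispatch against a list of contingencies, most often the outages of single lines. Preventive SCED requires flows to stay within their ratings after each listed outage [1]. Corrective SCED permits redispatch [2]. Madavan, Dahlin, Bose and Tong [3] proposed a risk-sensitive formulation, R-SCED, which procures energy and reserves together and penalizes the CVaR of load shed. They proved that its marginal prices are revenue adequate, and they identified the choice of scenarios as a central open issue.

The probability model in [3] treats the listed outages as mutually exclusive. If $m$ lines fail independently with probability $q$, a list of single outages is a good approximation only when $qm\ll1$. When $qm\gg1$, the realized pattern is almost never on the list, and listing all pairs or triples does not help. We ask what a single-outage dispatch guarantees in this regime.

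Three difficulties arise. The flow changes caused by different outages do not add, and they need not decay with distance. A large random pattern can create islands and severe local overloads. Finally, SCED counts the same reserve in every scenario, although it can be deployed only once.

The relation between the N−1 rule and probabilistic security has long been debated; see, e.g., [4]. Generalized distribution factors give the flows after any specified set of outages [5]. Two outages can behave very differently from the sum of their effects [6], and recent work bounds this interaction for pairs [7] and for switching actions grouped by area [8]. For independent outages, [9] bounds the deviation of the admittance matrix in operator norm. The closest mathematical result that we know is in homogenization: Duerinckx and Gloria [10] show that single defects determine the effective conductivity of a stationary, uniformly elliptic medium up to second order in the defect density. That setting has no ratings, islands or recourse. To our knowledge, no earlier result derives a second-order loss bound, uniform in network size, from single-outage security.

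Our contributions are as follows.

- For any feasible single-outage plan, we bound the amount by which the true loss exceeds a simple additive estimate. The bound holds in expectation, in CVaR at every level, and for dependent failures at a cost proportional to their relative entropy.
- With a fixed rating margin, comparable lines and comparable bypasses, an N−1 secure dispatch loses $O(q)$ line ratings per expected outage, however many outages occur together.
- Stricter deterministic criteria do not improve this order. In the worst case over such networks, and for margins $0<\varepsilon<1$, the expected loss per line has order $q$ under nominal feasibility, $q^2$ under N−1 security, and still $q^2$ under N−$j$ security for every fixed $j\ge2$.
- We give a convex modification of R-SCED. Under a constraint qualification, its prices fund compensation for losses over all $2^m$ patterns, in the CVaR sense and up to the same remainder.

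The results concern the DC steady state after recourse. We do not model cascades or the flows before recourse. Our loss allows imbalance of either sign at every bus. It can be realized by shedding load and tripping generation where enough of each is present, and elsewhere it is a penalized violation of nodal balance. The constants are far too large for numerical certification, so the theorems should be read as scaling laws.

Section II introduces the network model, and Section III formulates the loss. Section IV states the risk bounds, and Section V studies pricing. Section VI shows that the exponent is optimal and that the hypotheses are needed. Proofs are in the Appendix. Table I lists the main symbols.

**Table I. Major symbols**

| Symbol | Meaning |
|---|---|
| $q_k,\ q,\ Q$ | Failure probability of line $k$, their maximum, their sum |
| $F_\ell,\ \bar F,\ \varepsilon$ | Emergency rating, largest rating, rating margin |
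| $\gamma,\ \chi$ | Bypass share, spread of line parameters |
| $\underline r,\ \overline r$ | Downward and upward reserves |
| $U,\ Y$ | Loss and its additive estimate |
| $\Omega$ | Overlap matrix of a plan |

## II. Preliminaries

Consider a connected network with $n$ buses and $m$ lines, where parallel lines are allowed. Let $B\in\mathbb R^{m\times n}$ be its incidence matrix. Line $\ell$ has susceptance $b_\ell>0$ and post-contingency rating $F_\ell>0$, which is at least its nominal rating. Define

$$
\bar F=\max_\ell F_\ell,\qquad
\kappa_\ell=\frac{F_\ell/\sqrt{b_\ell}}{\min_j F_j/\sqrt{b_j}}\ge1,\qquad
\chi=\max_\ell\kappa_\ell^2,\qquad
G=\operatorname{diag}(F_\ell/\kappa_\ell)\,B .
$$

We represent flows by vectors $x\in\mathbb R^m$, with line $\ell$ carrying $(F_\ell/\kappa_\ell)\,x(\ell)$. The factor $F_\ell/\kappa_\ell$ is proportional to $\sqrt{b_\ell}$. Hence $x$ is a DC power flow exactly when it lies in $\mathcal X=\operatorname{range}G$. Its nodal injections are $G^\top x$, and the ratings read $|x(\ell)|\le\kappa_\ell$.

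For a set $S$ of lines, $D_S$ is the diagonal matrix that sets the coordinates in $S$ to zero. The DC flows of the network without $S$ are the vectors $D_Sx$ with $x\in\mathcal X$, even if that network is disconnected. Let $\Pi$ be the orthogonal projector onto $\mathcal X$, and let $e_k$ be the $k$th unit vector. Unmarked norms are Euclidean or spectral. We write $[\cdot]^+$ for the entrywise positive part.

**Definition 1.** The *bypass share* of line $k$ is $1-\Pi_{kk}$.

This is the fraction of a transfer between the ends of $k$ that avoids $k$, and it is the denominator of the usual outage distribution factor. If another path joins those ends with at most $t$ times the reactance of $k$, the share is at least $1/(1+t)$. For example, a square grid of identical lines has $\chi=1$ and all shares at least $1/4$, whatever its size.

For a random variable $X$ with underlying law $\mathbb P$ and $\alpha\in[0,1)$, we use the dual form of CVaR [11]:

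$$
\mathrm{CVaR}_\alpha[X]=\max\Big\{\mathbb E_\nu X:\ \nu\text{ a probability law},\ \frac{d\nu}{d\mathbb P}\le\frac1{1-\alpha}\Big\}.\tag{1}
$$

## III. Formulating the Loss under Simultaneous Outages

Fix generation $g$ and demand $d$, and let $p=g-d$. Assume that the nominal flow $x_0\in\mathcal X$ satisfies $G^\top x_0=p$ and $|x_0(\ell)|\le\kappa_\ell$ for all $\ell$. Let $\underline r,\overline r\ge0$ be reserves within the generators' operating ranges.

Let $\mathcal K$ be a list of lines with positive bypass shares. A *plan* assigns to each $k\in\mathcal K$ a redispatch $\delta g_k$, a load shed $\delta d_k$ and a vector $x_k\in\mathcal X$ such that

$$
\begin{aligned}
&G^\top D_{\{k\}}x_k=p+\delta g_k+\delta d_k,\qquad |x_k(\ell)|\le\kappa_\ell\quad(\ell\ne k),\\
&-\underline r\le\delta g_k\le\overline r,\qquad 0\le\delta d_k\le\bar d .
\end{aligned}\tag{2}
$$

Here $\bar d\ge0$ is a fixed limit on load shed. These are the recourse constraints of R-SCED. Since $k$ is not a bridge, $x_k$ is a linear function of the injections in (2). The dispatch is *N−1 secure* if (2) holds for every line with $\delta g_k=\delta d_k=0$.

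Now let each line $k$ fail independently with probability $q_k$. Write $S$ for the set of failed lines and $\mathbb P$ for its law. Put $q=\max_kq_k$ and $Q=\sum_kq_k\le qm$.

**Definition 2.** For a margin $\varepsilon\in[0,1]$, the *loss* is

$$
\begin{aligned}
U(S)=\min_{x,\,\delta g,\,z}\ \ &\|z\|_1\\
\text{subject to}\ \ &G^\top D_Sx=p+\delta g+z,\quad x\in\mathcal X,\quad -\underline r\le\delta g\le\overline r,\\
&|x(\ell)|\le(1+\varepsilon)\kappa_\ell\quad(\ell\notin S).
\end{aligned}\tag{3}
$$

Problem (3) is always feasible, and its equality constraint enforces balance on every island. An SO can create the margin by solving SCED with the physical ratings divided by $1+\varepsilon$.

**Definition 3.** The *additive estimate* of a plan is

$$
\begin{aligned}
Y(S)={}&\sum_{k\in S\cap\mathcal K}\|\delta d_k\|_1
+\Big\|\Big[\sum_{k\in S\cap\mathcal K}[\delta g_k]^+-\overline r\Big]^+\Big\|_1\\
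&+\Big\|\Big[\sum_{k\in S\cap\mathcal K}[-\delta g_k]^+-\underline r\Big]^+\Big\|_1
+4\sum_{k\in S\setminus\mathcal K}F_k .
\end{aligned}\tag{4}
$$

The first term adds the planned load sheds. The next two count the reserve that has been promised to several outages and is not available. The last charges for unlisted lines, such as bridges. Evaluating $Y$ requires no power flow calculation.

**Definition 4.** Let $a_k=x_k-x_0$. The *overlap matrix* of a plan is

$$
\Omega=\sum_{k\in\mathcal K}q_k\,a_ka_k^\top .
$$

Its trace measures the total size of the responses to outages. Its norm measures how much they align with one another.

## IV. Bounding the Risk of a Single-Outage Plan

### A. Corrective dispatch

**Theorem 1.** *Let $0<\varepsilon\le1$ and $q\le1/2$. Suppose that every line in $\mathcal K$ has bypass share at least $\gamma\in(0,1]$. For any plan, define*

$$
X=[U-Y]^+,\qquad
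\mathcal E=\frac{\bar F\,(q+\|\Omega\|)\,(Q+\operatorname{tr}\Omega)}{\gamma^2\varepsilon^4},\qquad C=2^{14}.
$$

*Then $\mathbb E X\le C\mathcal E$. Moreover, for every $J\ge8$ and every probability law $\nu$ on outage patterns,*

$$
\mathbb E_\nu X\le CJ^2\mathcal E+\frac{8\bar F}{\log J}\,\mathrm{KL}(\nu\,\|\,\mathbb P),\tag{5}
$$

*where $\mathrm{KL}$ is relative entropy. In particular, for every $\alpha\in[0,1)$,*

$$
\mathrm{CVaR}_\alpha[U]\le\mathrm{CVaR}_\alpha[Y]+CJ^2\mathcal E+\frac{8\bar F}{\log J}\log\frac1{1-\alpha}.\tag{6}
$$

The theorem places no restriction on $Q$, on bus degrees, or on the decay of distribution factors. Inequality (5) also covers correlated outages and errors in the SO's probabilities.

The proof reveals the failures in random order and adds their planned responses one at a time. Once the flow on a line has moved by a fixed part of the margin, we freeze it and project later responses so that they leave it unchanged. The frozen lines span a subspace of small dimension, and few responses can have a large component in it. We reject those responses and pay for the flows on the corresponding lines.

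Freezing constraints in this way is borrowed from discrepancy theory [12]. We control near-islanding with the barrier potential of [13]. The entropy argument behind (5) is a finite-state instance of the method in [14].

### B. Preventive dispatch

Without redispatch, Kirchhoff's laws bound the overlap automatically. Define

$$
\mathcal E_0=\frac{4\chi^2}{\gamma^6\varepsilon^4}\,\bar F\,qQ .
$$

**Corollary 1.** *Let $0<\varepsilon\le1$, let every line have bypass share at least $\gamma>0$, and let the reserves be zero.*

*(i) If the dispatch is N−1 secure and $q\le1/2$, then for all $\alpha\in[0,1)$,*

$$
\mathbb E U\le C\mathcal E_0,\qquad
\mathrm{CVaR}_\alpha[U]\le64\,C\mathcal E_0+4\bar F\log\frac1{1-\alpha}.
$$

*(ii) Conversely, suppose that for some constant $C'$, the bound $\mathbb EU\le C'qQ$ holds for all failure probabilities with $q\le1/2$. Then the dispatch is N−1 secure for the ratings $(1+\varepsilon)F_\ell$.*

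Up to the margin, the N−1 rule is therefore equivalent to a probabilistic requirement: for every choice of failure probabilities, the expected loss per expected outage is $O(q)$. Nominal feasibility alone gives $\mathbb EU\le4\bar FQ$. Single-outage security gains a further factor of $q$, even when the probability of exactly one outage is negligible.

## V. Pricing Dispatch against Simultaneous Outages

Theorem 1 suggests two changes to R-SCED. The objective should charge for reserve that is promised more than once, and the constraints should limit the overlap.

Assume that every line is listed and has bypass share at least $\gamma>0$. Let $c,\underline c,\overline c$ be the energy and reserve costs, and let $v>0$ be the value of one unit of loss. Consider

$$
\begin{aligned}
\text{minimize}\quad&c^\top g+\underline c^\top\underline r+\overline c^\top\overline r+v\,\mathrm{CVaR}_\alpha[Y]\\
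\text{subject to}\quad&g^{\min}\le g-\underline r,\quad g+\overline r\le g^{\max},\quad \underline r,\overline r\ge0,&&\text{(a)}\\
&\text{nominal balance and line limits, and (2) for all }k,&&\text{(b)}\\
&\|\Omega\|\le q\chi/\gamma^2,\quad\operatorname{tr}\Omega\le Q\chi/\gamma^2 .&&\text{(c)}
\end{aligned}\tag{7}
$$

The problem is convex. The function $Y$ is convex in the plan and the reserves. Constraints (7c) bound the spectral and Frobenius norms of the matrix with columns $\sqrt{q_k}\,a_k$, which is linear in the injections. Appendix B shows that every N−1 secure dispatch satisfies (7c) with zero recourse.

For $y=(p,\underline r,\overline r)$, let $V(y)$ be the least value of $v\,\mathrm{CVaR}_\alpha[Y]$ over plans satisfying (7b) and (7c). Set $V(y)=+\infty$ if there is no such plan or if a reserve is negative. Given nodal energy prices $\pi$ and reserve prices $\underline\rho,\overline\rho$, the merchandising surplus is

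$$
\mathrm{MS}=\pi^\top(d-g)-\underline\rho^\top\underline r-\overline\rho^\top\overline r .
$$

**Theorem 2.** *In this setting, let $0<\varepsilon\le1$ and $q\le1/2$. Suppose that some $y$ satisfying (7a) lies in the relative interior of $\operatorname{dom}V$. Then every optimal solution of (7) admits prices with the following properties.*

*(i) Each generator's schedule maximizes its joint energy and reserve profit subject to (7a).*

*(ii) $\mathrm{MS}\ge v\,\mathrm{CVaR}_\alpha[Y]\ge0$.*

*(iii) If the SO pays $v$ per unit of loss in every outage pattern, then for all $J\ge8$ its deficit satisfies*

$$
\mathrm{CVaR}_\alpha[vU-\mathrm{MS}]\le v\Big(CJ^2\mathcal E_0+\frac{8\bar F}{\log J}\log\frac1{1-\alpha}\Big).
$$

Parts (i) and (ii) follow the standard convexity argument for revenue adequacy; see [15]. A load shed term like that in (ii) already appears in the proofs of [3]. The new statement is (iii), which covers patterns whose network constraints never enter the market.

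The term $\mathrm{CVaR}_\alpha[Y]$ still involves the law of $S$. For $\alpha=0$, it can be replaced by the explicit bound

$$
\mathbb EY\le\sum_kq_k\|\delta d_k\|_1+\sum_{i=1}^n\left(\frac{\big(\sum_kq_k[\delta g_{k,i}]^+\big)^2}{2\overline r_i}+\frac{\big(\sum_kq_k[-\delta g_{k,i}]^+\big)^2}{2\underline r_i}\right),\tag{8}
$$

with $0/0=0$. Theorem 2 remains valid after this replacement, and (7) becomes a conic program with one scenario per line.

## VI. Examples and Lower Bounds

One might expect security against $j$ outages to give a loss of order $q^{j+1}m$. The exponent $j+1$ is valid for a fixed network as $q\to0$. It fails uniformly over networks.

**Theorem 3.** *For every $0<q\le1/100$, there are arbitrarily large networks and dispatches, with zero reserves, such that:*

*(i) all susceptances and ratings equal one, and all bypass shares are at least $1/5$;*

*(ii) $U(S)=0$ whenever $|S|\le6/q$, even with $\varepsilon=0$;*

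*(iii) if every line fails independently with probability $q$, then $\mathbb EU\ge q^2m/3000$, even with $\varepsilon=1$.*

In this construction, many individually harmless failures raise the reactance of one corridor slightly more than that of another. The resulting loop flow overloads a tie line. A list of small outage sets does not detect this effect.

The next examples have unit susceptances and $\bar F=1$, and they can be made arbitrarily large. Each has a loss of order $Q$ for large $Q$. The reserves are zero in (a)–(c).

**Proposition 1.** *Let $0<q\le1/2$.*

*(a) The margin is needed. There are N−1 secure dispatches with $\chi=1$, $\gamma=1/2$ and $\mathbb EU\ge2(Q-1)$ at $\varepsilon=0$.*

*(b) The bypass condition is needed. There are N−1 secure dispatches with $\chi=1$ and $\mathbb EU\ge(Q-1)/2$ at $\varepsilon=1$.*

*(c) A bound on the spread is needed. There are N−1 secure dispatches with $\gamma=1/2$ and $\mathbb EU\ge Q/4-2$ at $\varepsilon=1$.*

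*(d) The reserve terms in $Y$ are needed. There are plans with $\chi=1$, $\gamma=1/2$, $\Omega=0$ and no load shed in any single outage, for which $\mathbb EU\ge(1-\varepsilon)Q/2-1$.*

Part (d) separates corrective from preventive security. R-SCED assigns zero risk to that plan at every $\alpha$, yet its true loss is of first order when $\varepsilon<1$. Removing the reserves from the same example shows that nominal feasibility alone also allows a first-order loss.

## VII. Conclusion

In DC networks with comparable lines, comparable bypasses and a rating margin, N−1 security makes the expected nodal imbalance second order in the failure probability, uniformly in network size. No fixed N−$j$ criterion improves the worst-case exponent. Corrective plans obey a similar bound once shared reserves and overlapping responses are accounted for, and both can be included in a convex market.

Theorem 1 is one-sided. A single action can relieve several outages, so $Y$ may overestimate the loss, and we do not claim that (7) is optimal for the problem with all $2^m$ scenarios. The sharp dependence on $\gamma$, $\chi$ and $\varepsilon$ remains open, as does the case in which imbalance is allowed only at specified buses.

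## Appendix

Throughout, let $w_k=\Pi e_k$. Then $\|w_k\|^2=\Pi_{kk}$ and $\sum_kw_kw_k^\top=\Pi\preceq I$. Also, $x(k)=w_k^\top x$ for $x\in\mathcal X$.

### A. Proof of Theorem 1

We first show that, given a margin, a flow mismatch costs an imbalance that is only quadratic in its Euclidean norm.

**Lemma 1.** *Let $A$ be a set of lines with $\|D_Ay\|^2\ge(\gamma/4)\|y\|^2$ for all $y\in\mathcal X$. Let $\tilde x\in\mathcal X$ satisfy $|\tilde x(\ell)|\le(1+\varepsilon/2)\kappa_\ell$ for $\ell\notin A$. For every $\Delta\in\mathbb R^m$, there is $x^\star\in\mathcal X$ with $|x^\star(\ell)|\le(1+\varepsilon)\kappa_\ell$ for $\ell\notin A$ and*

$$
\big\|G^\top(D_A\tilde x+\Delta)-G^\top D_Ax^\star\big\|_1\le\frac{4\bar F}{\gamma\varepsilon}\|\Delta\|^2 .
$$

*Proof.* Minimize $\frac12\|D_Ay\|^2-\Delta^\top y$ over $y\in\mathcal X$, subject to $|\tilde x(\ell)+y(\ell)|\le(1+\varepsilon)\kappa_\ell$ for $\ell\notin A$. The problem is feasible and strongly convex. Let $y$ be its solution, and put $x^\star=\tilde x+y$.

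The KKT conditions give $\mu\in\mathbb R^m$ with $\Delta-D_Ay-\mu\perp\mathcal X$. The entry $\mu(\ell)$ is nonzero only on an active constraint, where it has the sign of $x^\star(\ell)$. Hence $\mu(\ell)y(\ell)\ge(\varepsilon/2)|\mu(\ell)|$ for every $\ell$, and

$$
\frac\varepsilon2\|\mu\|_1\le\mu^\top y=\Delta^\top y-\|D_Ay\|^2\le\|\Delta\|\|y\|-\frac\gamma4\|y\|^2\le\frac{\|\Delta\|^2}{\gamma}.
$$

The vector to be bounded equals $G^\top\mu$, and each row of $G$ has $\ell_1$ norm at most $2\bar F$. ∎

**Step 1: Revealing the failures.** Lines with $q_k=0$ never fail, and we restrict attention to the support of $\mathbb P$. We may assume that $\mathrm{KL}(\nu\|\mathbb P)$ is finite. By mixing $\nu$ with $\mathbb P$ and taking a limit, we may also assume that $\psi=d\nu/d\mathbb P$ is positive.

Let the lines fail at independent exponential times with rates $\lambda_k=-\log(1-q_k)\le2q_k$. Write $S_\tau$ for the set failed by time $\tau\in[0,1]$, so that $S_1$ has law $\mathbb P$. The function $\phi(\tau,S)=\mathbb E[\psi(S_1)\mid S_\tau=S]$ is positive and solves

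$$
\partial_\tau\phi(\tau,S)+\sum_{k\notin S}\lambda_k\big(\phi(\tau,S\cup\{k\})-\phi(\tau,S)\big)=0 .
$$

Reweight the paths by $\psi(S_1)$. This Doob transform is a Markov chain with $S_1\sim\nu$, in which a surviving line $k$ fails at rate $\lambda_k\omega_k$, where

$$
\omega_k=\frac{\phi(\tau,S_\tau\cup\{k\})}{\phi(\tau,S_\tau)} .
$$

All expectations in the rest of this proof refer to this chain. Since $\phi(0,\emptyset)=1$ and $\phi(1,\cdot)=\psi$, Dynkin's formula for $\log\phi$ gives

$$
\mathrm{KL}(\nu\|\mathbb P)=\mathbb E\int_0^1\sum_{k\notin S_\tau}\lambda_k(\omega_k\log\omega_k-\omega_k+1)\,d\tau .
$$

Every summand is nonnegative. If $\omega_k>J\ge8$, the summand is at least $\lambda_k\omega_k(\log J)/2$. Therefore the number $n_1$ of failures that occur while $\omega_k>J$ satisfies

$$
\mathbb En_1\le\frac{2\,\mathrm{KL}(\nu\|\mathbb P)}{\log J}.\tag{9}
$$

To prove $\mathbb EX\le C\mathcal E$, we instead take $\nu=\mathbb P$ and $J=1$. In that case $\omega_k=1$ and $n_1=0$.

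While $\omega_k\le J$, line $k$ fails at rate at most $2Jq_k$. Define

$$
q'=2Jq,\qquad Q'=2JQ,\qquad\Lambda=2J\|\Omega\|,\qquad H=2J(Q+\operatorname{tr}\Omega).
$$

Suppose first that $q'>\gamma^2/16$ or $\Lambda>1$. Choosing $x=x_0$ and $\delta g=0$ in (3) gives $X\le4\bar F|S_1|$. Moreover,

$$
\mathbb E|S_1|\le Q'+\mathbb En_1\le16(q'+\Lambda)H/\gamma^2+\mathbb En_1 .
$$

These inequalities imply both expectation bounds in the theorem. We may thus assume

$$
q'\le\gamma^2/16,\qquad\Lambda\le1.\tag{10}
$$

**Step 2: Combining the planned responses.** We maintain a set $A\subseteq S_\tau\cap\mathcal K$ of *admitted* failures, a flow change $s\in\mathcal X$ and a mismatch $\Delta\in\mathbb R^m$. Initially $A=\emptyset$ and $s=\Delta=0$. The frozen lines are

$$
T=A\cup\{\ell:|s(\ell)|>\varepsilon/4\}.
$$

Let $P$ be the orthogonal projector onto $\operatorname{span}\{w_\ell:\ell\in T\}$. For $a\in\mathcal X$, the vector $a-Pa$ lies in $\mathcal X$ and vanishes on $T$. Also define

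$$
\beta=1-\frac\gamma2+\frac{\gamma\tau}4,\qquad M=\sum_{k\in A}w_kw_k^\top,\qquad R=(\beta I-M)^{-1}.
$$

When a line $k\in\mathcal K$ fails, we admit it if the state just before the failure passes three tests:

$$
\text{(T1)}\ \ \omega_k\le J,\qquad
\text{(T2)}\ \ \|Pa_k\|\le\frac\varepsilon4,\qquad
\text{(T3)}\ \ w_k^\top(R-\beta^{-1}I)w_k\le\frac\gamma4 .
$$

On admission, we update

$$
A'=A\cup\{k\},\qquad s'=s+a_k-Pa_k,\qquad
\Delta'=\Delta+Pa_k+\big(s(k)-(Pa_k)(k)\big)e_k.\tag{11}
$$

All other failures leave $A$, $s$ and $\Delta$ unchanged. We claim that at all times

$$
|x_0(\ell)+s(\ell)|\le(1+\varepsilon/2)\kappa_\ell\qquad(\ell\notin A),\tag{12}
$$

$$
G^\top\big(D_A(x_0+s)+\Delta\big)=p+\sum_{k\in A}(\delta g_k+\delta d_k),\tag{13}
$$

$$
M\prec\beta I.\tag{14}
$$

All three hold initially, and they persist between admissions because $\beta$ increases. Consider an admission of $k$.

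For (12), the coordinates in $T$ do not change. If $\ell\notin T$ and $\ell\ne k$, the new value is $x_k(\ell)+s(\ell)-(Pa_k)(\ell)$. By (2) and (T2), its magnitude is at most $\kappa_\ell+\varepsilon/2\le(1+\varepsilon/2)\kappa_\ell$.

For (13), the vector $a_k-Pa_k$ vanishes on $A$, so

$$
D_{A'}(x_0+s')=D_A(x_0+s)+a_k-Pa_k-\big(x_k(k)+s(k)-(Pa_k)(k)\big)e_k .
$$

Thus $D_A(x_0+s)+\Delta$ changes by $a_k-x_k(k)e_k=D_{\{k\}}x_k-x_0$. By (2), $G^\top$ maps this vector to $\delta g_k+\delta d_k$.

For (14), note that $\|w_k\|^2\le1-\gamma\le(1-\gamma/2)^2$ and $\beta\ge1-\gamma/2$. Test (T3) then gives

$$
w_k^\top Rw_k\le1-\gamma/4<1,\tag{15}
$$

which implies $M+w_kw_k^\top\prec\beta I$.

**Step 3: A pathwise bound.** At time one, (14) gives $\|D_Ay\|^2=\|y\|^2-y^\top My\ge(\gamma/4)\|y\|^2$ for $y\in\mathcal X$. By (12), Lemma 1 applies with $\tilde x=x_0+s$.

Use the resulting $x^\star$ in (3), and let $\delta g$ be $\sum_{k\in A}\delta g_k$ clipped to $[-\underline r,\overline r]$. By (13), the imbalance has four parts:

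- the planned load sheds of $A$, bounded by the first term of (4);
- the clipped redispatch, bounded by the two reserve terms of (4);
- the residual in Lemma 1;
- the flows that $x^\star$ assigns to lines $k\in S_1\setminus A$, each contributing at most $2(1+\varepsilon)F_k\le4F_k$.

Let $n_2$ and $n_3$ count the listed failures that pass (T1) but fail (T2) and (T3), respectively. Unlisted failures are already charged in $Y$. Hence

$$
X\le4\bar F\Big(n_1+n_2+n_3+\frac{\|\Delta\|^2}{\gamma\varepsilon}\Big).\tag{16}
$$

**Step 4: Bounding $n_2$ and $\Delta$.** Let $\sigma_k\le2Jq_k$ be the current rate at which $k$ is admitted. Sums involving $a_k$ run over $\mathcal K$. For any unit vector $u$, the Cauchy–Schwarz inequality gives $(\sum_k\sigma_ku^\top a_k)^2\le(\sum_k\sigma_k)\sum_k\sigma_k(u^\top a_k)^2$. Since also $\operatorname{rank}P\le|T|$, we obtain

$$
\Big\|\sum_k\sigma_ka_k\Big\|^2\le Q'\Lambda,\qquad
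\sum_k2Jq_k\|Pa_k\|^2=2J\operatorname{tr}(P\Omega)\le\Lambda|T|.\tag{17}
$$

Suppose that a process $Z$ starts at zero and jumps by a bounded predictable vector $j_k$ when $k$ is admitted. Splitting $Z$ into a martingale and its compensator gives, for $\tau\le1$,

$$
\mathbb E\|Z_\tau\|^2\le2\int_0^\tau\mathbb E\Big[\sum_k\sigma_k\|j_k\|^2+\Big\|\sum_k\sigma_kj_k\Big\|^2\Big]d\tau'.\tag{18}
$$

The processes below are bounded, because there are at most $m$ admissions.

Apply (18) to $s$, whose jumps are $(I-P)a_k$. The projector does not depend on $k$. Hence (17) and (10) give, at every time,

$$
\mathbb E\|s\|^2\le2(2J\operatorname{tr}\Omega+Q'\Lambda)\le2H,\qquad
\mathbb E|T|\le Q'+\frac{16}{\varepsilon^2}\mathbb E\|s\|^2\le\frac{33H}{\varepsilon^2}.\tag{19}
$$

By (17) and Markov's inequality, the failures counted by $n_2$ occur at rate at most $16\Lambda|T|/\varepsilon^2$. Therefore

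$$
\mathbb En_2\le528\,\Lambda H/\varepsilon^4.\tag{20}
$$

Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ has jumps $Pa_k$ and $\Delta_2$ has jumps $(s(k)-(Pa_k)(k))e_k$. From (17)–(19),

$$
\mathbb E\|\Delta_1\|^2\le2\big(33\Lambda H/\varepsilon^2+Q'\Lambda\big)\le68\,\Lambda H/\varepsilon^2 .
$$

For $\Delta_2$, the first sum in (18) is at most $2q'\|s\|^2+2\Lambda|T|$, whose mean is at most $66(q'+\Lambda)H/\varepsilon^2$. The possible jumps of $\Delta_2$ are mutually orthogonal. The second term in (18) is thus at most $q'\le1/16$ times the first. It follows that $\mathbb E\|\Delta_2\|^2\le141(q'+\Lambda)H/\varepsilon^2$, and so

$$
\mathbb E\|\Delta\|^2\le418\,(q'+\Lambda)H/\varepsilon^2.\tag{21}
$$

**Step 5: Bounding $n_3$.** Define

$$
\Phi=\operatorname{tr}(R-\beta^{-1}I),\qquad\Psi=\operatorname{tr}(R^2-\beta^{-2}I).
$$

Both matrices inside the traces are positive semidefinite. Initially $\Phi=0$, and between admissions $d\Phi/d\tau=-(\gamma/4)\Psi$. By the Sherman–Morrison formula, (15) and $\|w_k\|^2\le\beta^2$, admitting $k$ increases $\Phi$ by

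$$
\frac{w_k^\top R^2w_k}{1-w_k^\top Rw_k}\le\frac4\gamma\Big(1+w_k^\top(R^2-\beta^{-2}I)w_k\Big).
$$

There are at most $m$ such jumps, so $\Phi$ is bounded. Using $\sum_kw_kw_k^\top\preceq I$ and (10), its drift is at most

$$
-\frac\gamma4\Psi+\frac4\gamma(Q'+q'\Psi)\le\frac{4Q'}\gamma .
$$

Thus $\mathbb E\Phi\le4Q'/\gamma$ at all times. The left sides of (T3) sum to at most $\Phi$, so at most $4\Phi/\gamma$ lines violate that test at any time. Consequently,

$$
\mathbb En_3\le16\,q'Q'/\gamma^2.\tag{22}
$$

**Step 6: Conclusion.** Substituting (20)–(22) in (16) yields

$$
\mathbb EX\le4\bar F\,\mathbb En_1+4(528+418+16)\,\frac{\bar F(q'+\Lambda)H}{\gamma^2\varepsilon^4}
=4\bar F\,\mathbb En_1+15392\,J^2\mathcal E .
$$

Together with Step 1, this proves $\mathbb EX\le C\mathcal E$ under $\mathbb P$, as well as (5). Every law in (1) has relative entropy at most $\log\frac1{1-\alpha}$. Since $U\le Y+X$, inequality (6) follows. ∎

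### B. Proof of Corollary 1

Put $u_k=x_0(k)/(1-\Pi_{kk})$. The vector $x_0+u_kw_k\in\mathcal X$ has $k$th coordinate $u_k$. Since $G^\top w_k=G^\top e_k$, it satisfies $G^\top D_{\{k\}}(x_0+u_kw_k)=p$. With zero recourse we therefore have $a_k=u_kw_k$, where $u_k^2\le\chi/\gamma^2$. Hence

$$
\Omega\preceq\frac{q\chi}{\gamma^2}\,\Pi,\qquad\operatorname{tr}\Omega\le\frac{Q\chi}{\gamma^2}.
$$

This gives (7c), which implies $\mathcal E\le\mathcal E_0$. Since $Y=0$, part (i) follows from Theorem 1, with $J=8$ for the CVaR bound.

For (ii), setting all probabilities to zero gives $U(\emptyset)=0$. Next let only line $k$ fail, with probability $q$. Then $qU(\{k\})\le C'q^2$, and letting $q\to0$ gives $U(\{k\})=0$. ∎

### C. Proof of Theorem 2 and of (8)

The function $V$ is convex and nonnegative. The zero plan shows that $V(0)=0$. Let $f(y)$ be the energy and reserve cost when (7a) holds, and $+\infty$ otherwise. An optimal solution $y^\star$ minimizes $f+V$.

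The function $f$ is polyhedral, and its domain meets the relative interior of $\operatorname{dom}V$. Under these conditions, $\partial(f+V)=\partial f+\partial V$ [16, Theorem 23.8]. There is thus a vector $\eta=(\pi,\underline\rho,\overline\rho)$ with

$$
\eta\in\partial f(y^\star),\qquad-\eta\in\partial V(y^\star).
$$

The first inclusion says that $y^\star$ maximizes $\eta^\top y-f(y)$. This problem separates across generators, which proves (i). The second gives $0=V(0)\ge V(y^\star)+\eta^\top y^\star$. Since $\mathrm{MS}=-\eta^\top y^\star$, this proves (ii). Constraints (7c) imply $\mathcal E\le\mathcal E_0$, so (iii) follows from (ii) and (6).

For (8), numbers $t_k\in[0,1]$ satisfy $\sum_kt_k-1\le\sum_{j<k}t_jt_k$. Both sides are affine in each variable, so it suffices to check zero–one values, where the inequality is immediate. When $\overline r_i>0$, apply it with $t_k=\mathbf 1\{k\in S\}[\delta g_{k,i}]^+/\overline r_i$. The right side is nonnegative, so it also bounds the positive part of the left side. Taking expectations and using independence gives the upward reserve term in (8). When $\overline r_i=0$, the corresponding term of $Y$ vanishes. Downward reserves are treated in the same way.

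The right side of (8) is convex, is zero for the zero plan, and bounds $\mathbb EY$. These are the only properties of the risk term used above. ∎

### D. Proof of Theorem 3

Consider buses $0,1,2$ with injections $L,-L/2,-L/2$. Join bus $0$ to buses $1$ and $2$ by corridors of reactance $R_1$ and $R_2$. Join bus $1$ to bus $2$ by a tie line of unit reactance. The tie flow $t$ satisfies $R_1(L/2+t)+t=R_2(L/2-t)$, so

$$
t=\frac L2\cdot\frac{R_2-R_1}{1+R_1+R_2}.\tag{23}
$$

This expression decreases in $R_1$ and increases in $R_2$. It extends to a severed second corridor, where $t=L/2$.

Take $L=\lceil25/q\rceil$, and build the corridors from unit lines:

- The first consists of $2L$ bundles in series, each with $L$ parallel lines.
- The second consists of $L$ bundles in series, each with $L$ parallel paths of two lines.

All internal buses have zero injection. This *block* has $R_1=R_2=2$ and $4L^2+1\le2503/q^2$ lines. The network consists of any number of blocks that share bus $0$, whose injection is the sum of theirs.

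*(i)* For unit lines, $\Pi_{kk}$ is the effective reactance between the ends of $k$. It equals $4/5$ for a tie. It is at most $1/L$ in the first corridor and at most $2/3$ in the second.

*(ii)* Suppose that at most $6/q\le L/4$ lines fail. Every bundle retains at least $3L/4$ of its branches. Therefore $0\le R_1-2\le1/(3L)$ and $0\le R_2-2\le2/(3L)$. By (23), $|t|\le1/15$, and $t=0$ if the tie has failed. Each intact branch carries at most $(L/2+1)/(3L/4)\le1$. Any isolated bus has zero injection. Thus $U(S)=0$.

*(iii)* In a given block, each of the following events has probability at least $0.99$:

1. The tie survives.
2. No bundle of the first corridor loses more than $L/10$ lines.
3. The first corridor loses at most $2.07qL^2$ lines.
4. The second corridor loses at least $1.9qL^2$ paths.

The second event fails with probability at most $2L(10eq)^{L/10}<0.01$, by the Chernoff bound and $L\ge2500$. The counts in the last two events have means $2qL^2$ and $(2-q)qL^2$, and variances at most $2qL^2$. Since $qL^2\ge62500$, Chebyshev's inequality gives the claim for both.

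When all four events occur,

$$
R_1\le2+\frac{2.07q}{0.9}=2+2.3q,\qquad R_2\ge2+3.8q,\qquad
t\ge\frac{0.75\,qL}{5+6.1q}>3 .
$$

The tie may carry at most $2$. Take bus $0$ as the slack bus. Injections in other blocks do not affect this tie, and a unit transfer changes the flow on any line by at most one. Every solution of (3) therefore has imbalance at least one on the buses of this block other than bus $0$. These bus sets are disjoint across blocks, so

$$
\mathbb EU\ge0.96\,q^2m/2503\ge q^2m/3000.\qquad∎
$$

### E. Proof of Proposition 1

Unless stated otherwise, all ratings are one and all lines fail with probability $q$.

*(a)* Transfer $m-1$ units between two buses joined by $m\ge2$ lines. This dispatch is N−1 secure. With no margin, $U(S)\ge2(|S|-1)$.

*(b)* Take a ring of even length $m\ge4$ with injections alternating between $1$ and $-1$. Nominal flows have magnitude $1/2$. After one outage, flows have magnitude zero or one. Every island with an odd number of buses contributes at least one to $U$. For $1\le j<m$, the expected number of islands with $j$ buses is $mq^2(1-q)^{j-1}$. Summing over odd $j$ gives

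$$
\mathbb EU\ge\frac Q2\big(1-(1-q)^m\big)\ge\frac{Q-1}2 .
$$

*(c)* Use the three-bus network of (23), with each corridor a single bundle of $L\ge3$ lines. Give the tie the rating $1/L$. After one outage, $|t|\le1/(2(L-1))\le1/L$, and every other line carries at most one. All bypass shares are at least $1/2$.

Let only the lines of the second corridor fail, each with probability $q$. If $j<L$ of them fail, then $R_1=1/L$ and $R_2=1/(L-j)$. An imbalance $z$ changes the tie flow by $(R_1z_1-R_2z_2)/(1+R_1+R_2)$. Keeping that flow at most $2/L$ requires

$$
\|z\|_1\ge\frac L2\cdot\frac{R_2-R_1}{R_1+R_2}-\frac2L\Big(1+\frac1{R_1+R_2}\Big)\ge\frac j4-2 .
$$

If $j=L$, bus $2$ is supplied only through the tie, and the same bound holds. Finally, $\mathbb Ej=Q$.

*(d)* Join each of $m/2$ leaves to a hub by two lines. Each leaf exports two units and holds one unit of downward reserve. The hub holds one unit of upward reserve, and there are no other reserves. After a single outage, lower the affected leaf by one unit and raise the hub by one unit. No load is shed and no angle difference changes, so $\Omega=0$.

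Suppose that $j$ leaves lose at least one line. Each of them can export at most $1+\varepsilon$. Their total export falls by at least $(1-\varepsilon)j$, of which the reserves can replace only one unit. Thus $U\ge(1-\varepsilon)j-1$, and $\mathbb Ej\ge qm/2=Q/2$. ∎
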